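\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\spn}{span}

\title{Flat Statistical Fiber Bundles Beyond Exponential Families:\\ Ratios, Mixtures and Loewner Evolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Statistically Meaningful Geometry (SMG) equips a submersion of the Orlicz manifold of densities with its Fisher--Rao orthogonal connection. Its main statements on learning and generalization assume that this connection is flat. We ask which estimators actually produce a flat connection. We give a complete answer for bundles defined by $d\ge2$ smooth estimating equations whose values charge no hyperplane. There are exactly three kinds: ratios of expectations with a common denominator, maximum likelihood mixture weights, and a family governed by commuting chordal Loewner equations and the Gibbons--Tsarev system. The third kind occurs in every dimension $d\ge 2$ and requires a score with disconnected support. Equivalently, we determine when a $d$-dimensional universal least favorable submodel passes through every distribution. For an analytic model on a connected sample space, the likelihood projection is flat exactly when the model is a mixture family or a level set of a log-partition function. Scalar least squares with analytic features is never flat. Finally, the horizontal lift is an isometry only for histograms.
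\end{abstract}

\noindent\textbf{Key Phrases:} Statistical Fiber Bundles; Ehresmann Curvature; Estimating Equations; Universal Least Favorable Submodels; Loewner Equation; Gibbons--Tsarev System.

\section{Introduction: The Flatness Hypothesis and Its Price}

Cheng, Niu, Tong and Yau \cite{SMG} study a submersion $\pi$ from the Orlicz manifold $\M$ of densities to a finite-dimensional base $\B$. They call $\ker d\pi$ the Structural Internal Directions (SID), and its Fisher--Rao orthogonal complement the Statistically Verifiable Directions (SVD$\chi$). When the curvature of this connection vanishes, SVD$\chi$ integrates to horizontal leaves.

\subsection{The Question Behind the Frobenius Criterion}

Flatness is a hypothesis of the Leaf-Locked Flow, Embedding Synthesis and Capacity Collapse theorems of \cite{SMG}. That paper relates flatness to involutivity, but does not determine which projections satisfy it. We therefore ask:
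\begin{quote}
\emph{Which estimation procedures have a flat connection?}
\end{quote}
We consider projections defined by an estimating equation $\E_f\psi_\theta=0$. These include smooth risk minimization at a non-degenerate minimum, where $\psi$ is the gradient of the loss.

The question has a classical meaning. The space SVD$\chi_f$ is spanned by the components of the efficient influence function of $\pi$. A horizontal leaf is thus a $d$-parameter model that is least favorable, in the sense of Stein \cite{Stein}, at every one of its points. Flatness says that such a model passes through every density.

\subsection{Which Bundles Are Flat? A Snapshot}

For $d=1$ every connection is flat. For $d\ge2$, suppose that $\psi_\theta(X)$ charges no affine hyperplane. Theorem~\ref{thm:main} shows that the flat bundles are exactly those with one of three local normal forms:
\[
\text{(R)}\ \ \psi_i=T_i-\theta_iT_0,\qquad
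\text{(M)}\ \ \psi_i=\frac{T_i}{1+\theta\cdot T},\qquad
\text{(L)}\ \ \psi_i=\frac1{z_\theta-u_i(\theta)}.
\]
Here $1\le i\le d$, and the $T_i$ are fixed statistics. Form (R) estimates the ratios $\E T_i/\E T_0$. Form (M) estimates mixture weights by maximum likelihood. In form (L), the numbers $u_i(\theta)$ are real and distinct, and the statistic $z_\theta(x)$ solves the chordal Loewner equations
\begin{equation}\label{eq:loewner}
\partial_jz=\frac{a_j}{z-u_j},\qquad j=1,\dots,d,
\end{equation}
where the real functions $u_i(\theta),a_i(\theta)$ solve the Gibbons--Tsarev system
\begin{equation}\label{eq:GT}
\partial_iu_j=\frac{a_i}{u_j-u_i},\qquad
\partial_ia_j=-\frac{2a_ia_j}{(u_i-u_j)^2}\qquad(i\ne j).
\end{equation}

\subsection{Relation to Earlier Work}

\subsubsection{Beyond Dual Foliations}
Exponential families cut the level sets of a moment map orthogonally \cite{Csiszar,Cencov,AN}. This is the flatness of (R) with $T_0=1$. The flatness of (R) and (M) in general is a one-line calculation. Our contribution is the converse, together with the third family. Bindoff \cite{Bindoff} proves flatness of a metric-orthogonal connection on the parameter space of hierarchical models. The preprint \cite{Order} characterizes exponential families through commuting online updates. Both concern vector fields on a finite-dimensional parameter space, whereas ours live on the space of densities.

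\subsubsection{Beyond One-Dimensional Least Favorable Submodels}
Van der Laan and Gruber \cite{LG} introduced universal least favorable submodels. For vector parameters they construct a one-dimensional submodel; see also Levy \cite{Levy}. We know of no earlier classification of the functionals that admit a full $d$-dimensional one. A different integrability problem, whether an estimating function comes from a loss, is studied through Osband's principle \cite{DFZ}.

\subsubsection{Borrowed Tools}
System \eqref{eq:GT} and its link with slit maps are due to Gibbons and Tsarev \cite{GT1,GT2}; see also \cite{TTZ}. Theorem~\ref{thm:cauchy} is a probabilistic relative of Castelnuovo's lemma \cite{GH} and of the linear Vosper theorem \cite{BSZ}. Its proof adapts the classical argument with points in general position. The integration of case (R) is the usual Codazzi argument for umbilic submanifolds.

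\subsection{Outline of the Paper}
Section~\ref{sec:frame} defines the bundles. Section~\ref{sec:curv} reduces flatness to three pointwise alternatives. Section~\ref{sec:split} derives the Loewner equations from the third. Section~\ref{sec:main} proves the classification, and Section~\ref{sec:app} treats likelihood, least squares and isometric lifts. We use the definitions in Sections 2 and 3 of \cite{SMG}, but none of its theorems.

\section{The Framework of Estimating Bundles}\label{sec:frame}

\subsection{The Total Manifold}

Let $\M$ be a connected component of the Pistone--Sempi manifold of positive densities on a $\sigma$-finite measure space $(\X,\mu)$. We use the following standard facts \cite{PS,CP}.
\begin{itemize}
\item For $\Phi=\cosh-1$, the spaces $L^\Phi(P_f)$, $f\in\M$, are one space $L$ with equivalent norms. The inclusions $L^\infty\subset L\subset L^r(P_f)$, $r<\infty$, are continuous.
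\item The space $T_f\M=\{v\in L:\E_fv=0\}$ carries the chart $v\mapsto e^vf/\E_fe^v$ near $0$.
\item The map $v\mapsto e^v$ is analytic from a neighborhood of $0$ in $L$ to $L^1(P_f)$. In particular, $\E_f[v_1\cdots v_k]$ is smooth on $\M\times L^k$.
\end{itemize}
The Fisher--Rao metric is $g_f(v,v')=\E_f[vv']$.

\begin{definition}[Estimating Bundle]
Let $\B\subset\R^d$ be open and connected. Let $\psi_\theta(x)\in\R^d$ be smooth in $\theta$, both for each $x$ and as a map $\B\to L^d$. Write $\dot\psi=(\partial_k\psi_i)_{ik}$. An \emph{estimating bundle} is a smooth surjection $\pi$ from an open subset of $\M$ onto $\B$ such that, at $\theta=\pi(f)$, we have $\E_f\psi=0$ and the matrices
\[
J_f=\E_f\dot\psi,\qquad K_f=\E_f[\psi\psi^\top]
\]
are invertible.
\end{definition}

By the implicit function theorem, a single pair $(f,\theta)$ with these properties generates an estimating bundle near $f$. Put
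\[
H_\theta=\spn\{\psi_i\},\qquad \widehat H_\theta=\R1\oplus H_\theta,\qquad H'_\theta=H_\theta+\spn\{\partial_k\psi_i\}.
\]
The symbol $\equiv$ means equality modulo $H_\theta$, entrywise for matrices. Replacing $\psi$ by another smooth frame of $H_\theta$ does not change $\pi$. The bundle has \emph{type} (R), (M) or (L) if that form holds near every point of $\B$, in suitable coordinates and a suitable frame.

\begin{definition}[Diffuse and Split Spaces]
The space $H_\theta$ is \emph{diffuse} if $\psi_\theta(X)$ charges no affine hyperplane, that is, if every nonzero element of $\widehat H_\theta$ is nonzero almost everywhere. The bundle is diffuse if every $H_\theta$ is. The space $H_\theta$ \emph{splits} if $H_\theta=U\oplus U'$ with $U,U'\ne0$ and $vv'\in H_\theta$ for all $v\in U$, $v'\in U'$.
\end{definition}

The two summands of a splitting are orthogonal under every density in the fiber.

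\subsection{Horizontal Spaces and Motion Within a Fiber}

\begin{lemma}[Fiber Tests]\label{lem:test}
Let $\pi(f)=\theta$ and $W=\{w\in L^\infty:\E_f[w\psi]=0\}$.
\begin{enumerate}
\item We have $d\pi_f(v)=-J_f^{-1}\E_f[\psi v]$. Hence $\pi$ is a submersion and $\mathrm{SVD}\chi_f=H_\theta$.
\item For $w\in W$ and small $t$, the density $f_t\propto(1+tw)f$ satisfies $\pi(f_t)=\theta$.
\item A function $k\in L^1(P_f)$ lies in $H_\theta$ if and only if $\E_f[wk]=0$ for all $w\in W$. The same holds with $\widehat H_\theta$ and $\{w\in W:\E_fw=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), differentiate $\E_f\psi_{\pi(f)}=0$. For (2), note that $f_t\to f$ in $\M$ and $\E_{f_t}\psi_\theta=0$, and use local uniqueness in the implicit function theorem. For (3), a linear functional on $L^\infty$ that vanishes on the common kernel of finitely many others is a linear combination of them.
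\end{proof}

By (3), if $k_1,\dots,k_n$ are independent modulo $H_\theta$, then $w\mapsto(\E_f[wk_i])_i$ maps $W$ onto $\R^n$. By (1), smooth local sections $\theta\mapsto f_\theta$ pass through every $f$. We also use two elementary principles for families of vectors in a Banach space.
\begin{description}
\item[Limits.] A relation $k\in\spn(k_1,\dots,k_n)$ passes to a limit at which the $k_i$ are independent.
\item[Constancy.] If all first derivatives of a smooth independent family lie in its span, then the span is locally constant. This is uniqueness for linear differential equations.
\end{description}

\section{Ehresmann Curvature and the Pointwise Alternative}\label{sec:curv}

\subsection{The Curvature Formula}

\begin{lemma}[Curvature Criterion]\label{lem:curv}
Put $N_f=\dot\psi J_f^{-1}K_f$. The curvature vanishes at $f$ if and only if $N_f\equiv N_f^\top$.
\end{lemma}

\begin{proof}
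The fields $X_i(f)=\psi_{i,\pi(f)}$ frame the horizontal distribution. An exponential chart represents a score by itself, modulo constants. Hence, modulo constants,
\[
[X_i,X_j]=\dot\psi_j\,d\pi(X_i)-\dot\psi_i\,d\pi(X_j)=(N_f)_{ij}-(N_f)_{ji}.
\]
The right side is centered, since $\E_fN_f=K_f$. Up to sign, the curvature is its vertical part.
\end{proof}

\begin{lemma}[Flatness of the Normal Forms]\label{lem:suff}
Bundles of type \textup{(R)}, \textup{(M)} or \textup{(L)} are flat.
\end{lemma}

\begin{proof}
In (R), $\dot\psi=-T_0I$, so $N_f=T_0K_f/\E_fT_0$. In (M), $\dot\psi=-\psi\psi^\top$, so $N_f=\psi\psi^\top$. In (L), for $i\ne j$,
\begin{equation}\label{eq:Lder}
\psi_i\psi_j=\frac{\psi_i-\psi_j}{u_i-u_j},\qquad
\partial_j\psi_i=\frac{a_j\,\psi_i\psi_j}{u_i-u_j},\qquad
\partial_i\psi_i=(\partial_iu_i)\psi_i^2-a_i\psi_i^3 .
\end{equation}
So $\psi\psi^\top$ and $\dot\psi$ are diagonal modulo $H_\theta$. Therefore $J_f$ and $K_f$ are diagonal, and $N_f$ is diagonal modulo $H_\theta$.
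\end{proof}

\subsection{Three Algebraic Possibilities}

Define three subsets of the base, independent of the frame and the coordinates:
\begin{gather*}
\B_r=\{\theta:\dim H'_\theta=d+1\},\qquad
\B_s=\{\theta:H_\theta\text{ splits}\},\\
\B_m=\{\theta:\dot\psi C\equiv\psi\psi^\top\text{ for some }C\in\R^{d\times d}\}.
\end{gather*}
Take expectations under any $f$ in the fiber. We see that $\theta\in\B_r$ if and only if $\dot\psi\equiv aJ_f$ for a scalar function $a$, and that on $\B_m$ necessarily $C=J_f^{-1}K_f$.

\begin{lemma}\label{lem:closed}
The sets $\B_r,\B_m,\B_s$ are closed in $\B$.
\end{lemma}

\begin{proof}
We always have $\dim H'_\theta\ge d+1$, since $J_f\neq0$, and rank is lower semicontinuous. This settles $\B_r$. For $\B_m$, use $C=J_{f_\theta}^{-1}K_{f_\theta}$ and the limit principle. For $\B_s$, pass to convergent subsequences of the two summands in the Grassmannians of $\R^d$. The limits are orthogonal, hence complementary, and the limit principle applies to their products.
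\end{proof}

\begin{theorem}[The Pointwise Alternative]\label{thm:point}
If the curvature vanishes on a nonempty open subset of $\pi^{-1}(\theta)$, then $\theta\in\B_r\cup\B_m\cup\B_s$.
\end{theorem}

\begin{proof}
Take $f$ in that subset. By linear changes of frame and coordinates, assume $J_f=K_f=I$. For $w\in W$ put
\[
A_w=\E_f[w\dot\psi],\qquad B_w=\E_f[w\psi\psi^\top],\qquad D_w=B_w-A_w .
\]
Apply Lemma~\ref{lem:curv} at $f_t\propto(1+tw)f$, and integrate against $w'f$ with $w'\in W$. For small $t$, the matrix
\[
A_{w'}(I+tA_w)^{-1}(I+tB_w)=A_{w'}+tA_{w'}D_w-t^2A_{w'}A_wD_w+O(t^3)
\]
is symmetric. The constant term shows that all $A_w$, and hence all $D_w$, are symmetric. The next two terms give
\begin{equation}\label{eq:comm}
[A_{w'},D_w]=0,\qquad [A_{w'},A_w]D_w=0\qquad(w,w'\in W).
\end{equation}

Suppose that the family $\{A_w,D_w\}_{w\in W}$ has a nontrivial invariant subspace $V\subset\R^d$. For $c\in V$ and $c'\in V^\perp$ we have $c^\top B_wc'=0$ for all $w$. By Lemma~\ref{lem:test}, $(c\cdot\psi)(c'\cdot\psi)\in H_\theta$, so $\theta\in\B_s$.

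Now suppose that the family is irreducible. If every $D_w$ is zero, then $\dot\psi\equiv\psi\psi^\top$ and $\theta\in\B_m$. Otherwise fix $w$ with $D_w\ne0$. The vectors
\[
D_{w_1}\cdots D_{w_k}D_w\xi\qquad(k\ge0,\ w_i\in W,\ \xi\in\R^d)
\]
span an invariant subspace, because each $A$ commutes with each $D$. They therefore span $\R^d$. By \eqref{eq:comm}, every $[A_{w'},A_w]$ annihilates them. Thus the symmetric matrix $A_w$ commutes with the whole family, and so is scalar. The $w$ with $D_w\ne0$ span $W$, so every $A_w$ is scalar. Lemma~\ref{lem:test} gives $\dot\psi\equiv aI$, that is, $\theta\in\B_r$.
\end{proof}

\section{Split Score Spaces and the Loewner Equations}\label{sec:split}

\subsection{The Structure of a Split Space}

If a real statistic $z$ has no atoms, then two rational functions that agree at $z$ almost everywhere are identical. We use this freely. A \emph{Cauchy basis} of $H_\theta$ is a basis $1/(z-u_1),\dots,1/(z-u_d)$ with $z$ atomless and the $u_i$ real and distinct.

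\begin{theorem}[Cauchy Bases]\label{thm:cauchy}
Let $d\ge2$ and let $H=H_\theta$ be diffuse. The following are equivalent.
\begin{enumerate}
\item $H$ splits.
\item $H=\{F(z)/Q(z):\deg F<d\}$ for an atomless $z$ and a real polynomial $Q$ of degree $d$.
\item $H$ has a Cauchy basis.
\end{enumerate}
In that case the support of $\psi_\theta(X)$ is disconnected.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Let $H=U\oplus U'$, with dimensions $p$ and $q$. Regard elements of $\widehat H$ as affine functions of $Y=\psi_\theta(X)$. On the support of $Y$, the product of an element of $\R1+U$ and an element of $\R1+U'$ agrees with an affine function.

Choose linearly independent points $y_1,\dots,y_p,y'_1,\dots,y'_q$ in the support, such that evaluation at the $y_i$ is injective on $U$ and evaluation at the $y'_j$ is injective on $U'$. Independent copies of $Y$ have these properties almost surely, by diffuseness. Let $e_i\in U$ and $e'_j\in U'$ be the dual bases. Put $e_0=1-\sum e_i$ and $e'_0=1-\sum e'_j$.

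Fix $i,j\ge1$. The four products $e_0e'_0$, $e_0e'_j$, $e_ie'_0$, $e_ie'_j$ vanish at the $d-2$ chosen points other than $y_i,y'_j$. The affine functions vanishing at those points form a space of dimension $3$. So the four products satisfy a nontrivial linear relation. The first product has mean $1$ and the others have mean $0$, so its coefficient is zero. Dividing by $e_ie'_j$ gives
\[
\alpha\,\frac{e_0}{e_i}+\beta\,\frac{e'_0}{e'_j}+\gamma=0\quad\text{a.e.},\qquad(\alpha,\beta,\gamma)\ne0 .
\]
Neither ratio is constant, so $\alpha\beta\ne0$. Hence all the ratios $e_0/e_i$ and $e'_0/e'_j$ are nonconstant affine functions of $z=e_0/e_1$. Diffuseness makes $z$ atomless.

Write $e_i=e_0s_i/(z-w_i)$. The identity $e_0+\sum e_i=1$ gives $e_0=\prod_i(z-w_i)/Q_1(z)$ with $Q_1$ monic of degree $p$. Thus $U\subset\{F/Q_1:\deg F<p\}$. Likewise $U'\subset\{F/Q_2:\deg F<q\}$ with $\deg Q_2=q$. Counting dimensions gives (2) with $Q=Q_1Q_2$.

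$(2)\Rightarrow(3)$. If $Q$ had a nonreal or repeated root, it would have a nonnegative quadratic factor $S$. Then $1/S(z)\in H$ would be positive with mean zero. So the roots are real and simple, and partial fractions give (3).

$(3)\Rightarrow(1)$. This is the first identity in \eqref{eq:Lder}.

Finally, $1/((z-u_1)(z-u_2))$ lies in $H$. It is therefore a linear function of $Y$, and it takes both signs with positive probability. It avoids the interval $(-4/(u_1-u_2)^2,0)$, so the support of $Y$ is disconnected.
\end{proof}

\begin{lemma}[Smooth Diagonalization]\label{lem:smooth}
Let the bundle be flat and diffuse. Near any point of $\B_s$ there is a smooth frame $\phi$ with the following properties at all nearby points of $\B_s$. The $\phi_i$ are multiples of the members of a Cauchy basis, and $\dot\phi\,(\E_f\dot\phi)^{-1}$ is diagonal modulo $H_\theta$ for every $f$ in the fiber.
\end{lemma}

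\begin{proof}
A Cauchy basis is orthogonal under every density in the fiber, and its squares are independent modulo $H_\theta$. By Lemma~\ref{lem:test}, over the given point there are $f,f'$ for which $K_f^{-1}K_{f'}$ has simple spectrum. Extend $f,f'$ to local sections. The two resulting inner products on $H_\theta$ have a common orthogonal basis, unique up to order and scale, which can be chosen smoothly. Call it $\phi$. Uniqueness gives the first property.

For the second, use the notation of Theorem~\ref{thm:point} with the $\phi_i$ scaled to unit length. The matrices $B_w$ range over all diagonal matrices. Setting $w'=w$ in \eqref{eq:comm} gives $[A_w,B_w]=0$. So $A_w$ is diagonal whenever $B_w$ has simple spectrum. Such $w$ span $W$, and Lemma~\ref{lem:test} finishes the proof.
\end{proof}

\subsection{Derivation of the Loewner Equations}

If $\psi_i=1/(z-u_i)$ and \eqref{eq:loewner} holds, then for $i\ne j$
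\begin{equation}\label{eq:mixed}
\partial_i\partial_jz=(\partial_ia_j)\psi_j
+a_j\Big(\partial_iu_j-\frac{a_i}{u_j-u_i}\Big)\psi_j^2
+\frac{a_ia_j}{(u_j-u_i)^2}(\psi_j-\psi_i).
\end{equation}
System \eqref{eq:GT} makes this symmetric in $i,j$. Conversely, symmetry implies the second equation of \eqref{eq:GT}, and implies the first wherever $a_j\ne0$.

\begin{theorem}[Splitting Forces Loewner Evolution]\label{thm:L}
A flat diffuse bundle has type \textup{(L)} over the interior of $\B_s$.
\end{theorem}

\begin{proof}
\textbf{Stage 1: A smooth Cauchy basis.}
Take $\phi$ from Lemma~\ref{lem:smooth} and put $z=1/\phi_1$. Then $\phi_j=s_j/(z-u_j)$, with $u_1=0$ and $s_1=1$. For $j>1$, the identity $\phi_1\phi_j=(\phi_j-s_j\phi_1)/u_j$ shows that $u_j$ and $s_j$ are smooth. So $\psi_i=1/(z-u_i)$ is a smooth frame.

Identities polynomial in $\psi$ and its derivatives hold for all $\theta$ off a single null set, by continuity. For each $\theta$ and almost every $x$, the function $z$ is finite and smooth near $\theta$. We may therefore differentiate it pointwise.

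\textbf{Stage 2: The velocity of $z$.}
Let $\xi_j$ be the vector fields on $\B$ given by the columns of $J_{f_\theta}^{-1}$. Then $\E_{f_\theta}[\xi_j\psi_i]=\delta_{ij}$. By Lemma~\ref{lem:smooth}, $\xi_j\psi_i\in H_\theta$ for $i\ne j$. For such $i$,
\[
\xi_jz=\xi_ju_i-(z-u_i)^2\,\xi_j\psi_i .
\]
Thus $\xi_jz=R_j(z)$ for a rational function $R_j$ that is $O(z)$ at infinity and has at most simple poles, located among the $u_k$. For every $i\ne j$ it is regular at $u_i$, with value $\xi_ju_i$. Hence, with smooth coefficients,
\begin{equation}\label{eq:R}
\xi_jz=R_j(z)=\frac{a_j}{z-u_j}+b_jz+c_j,\qquad \xi_ju_i=R_j(u_i)\quad(i\neq j).
\end{equation}
It follows that
\begin{equation}\label{eq:spans}
\xi_j\psi_i=\frac{a_j\psi_i\psi_j}{u_i-u_j}-b_j\psi_i\in\spn(\psi_i,\psi_j)\quad(i\ne j),\qquad
\xi_i\psi_i\in\spn(\psi_i,\psi_i^2,\psi_i^3).
\end{equation}

\textbf{Stage 3: Coordinates.}
For distinct $i,j,k$, \eqref{eq:spans} gives $[\xi_i,\xi_j]\psi_k\in H_\theta$. Taking the expectation shows that $[\xi_i,\xi_j]$ has no $\xi_k$ component. So each hyperplane field $\spn\{\xi_i:i\ne k\}$ is involutive; for $d=2$ this is automatic. Their first integrals are coordinates in which $\xi_k$ is a multiple of $\partial_k$. After rescaling $R_j$, \eqref{eq:R} holds with $\partial_j$ in place of $\xi_j$.

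\textbf{Stage 4: Removing the affine terms.}
Equality of mixed derivatives says that the rational function $\partial_iR_j+R_j'R_i$ is symmetric in $i,j$. Its polynomial part gives
\[
\partial_ib_j=\partial_jb_i,\qquad \partial_ic_j-b_ic_j=\partial_jc_i-b_jc_i .
\]
So locally $b_j=\partial_j\beta$ and $e^{-\beta}c_j=\partial_j\gamma$. Replace $z,u_i,a_i$ by $e^{-\beta}z-\gamma$, $e^{-\beta}u_i-\gamma$, $e^{-2\beta}a_i$. This only rescales the frame, and it turns \eqref{eq:R} into \eqref{eq:loewner} and the first equation of \eqref{eq:GT}. The second follows from \eqref{eq:mixed}.

Finally, off one null set, $\psi$ solves the polynomial differential equations in \eqref{eq:Lder}. These have the zero solution, so a solution that is nonzero at one point never vanishes. Hence $z$ is finite on the whole chart for almost every $x$.
\end{proof}

\subsection{Existence of the Third Family}

\begin{theorem}[Realization]\label{thm:real}
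Every germ of a real solution of \eqref{eq:GT}, with $d\ge2$, distinct $u_i$ and nonzero $a_i$, arises from a flat diffuse estimating bundle with bounded $\psi$. This bundle has neither type \textup{(R)} nor type \textup{(M)} over any open set.
\end{theorem}

\begin{proof}
Let $\theta^0$ be the base point. Let $\X$ consist of $d+1$ compact intervals, one in each component of $\R\setminus\{u_i(\theta^0)\}$, with Lebesgue measure. By \eqref{eq:mixed}, system \eqref{eq:loewner} is compatible. For $\theta$ near $\theta^0$ it has a solution with $z_{\theta^0}(x)=x$ that stays away from the $u_i$ and satisfies $\partial_xz_\theta\ne0$. Put $\psi_i=1/(z_\theta-u_i)$. These functions are bounded, and their span is diffuse.

At $\theta^0$, no nonzero combination $F/Q$ of the $\psi_i$ is of one sign on $\X$, since $F$ would need $d$ roots. Hence $\lambda\mapsto\int e^{\lambda\cdot\psi}dx$ is coercive. Its minimizer gives a density $f\propto e^{\lambda\cdot\psi}$ with $\E_f\psi=0$.

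By \eqref{eq:Lder}, $J_f$ is diagonal. The functions $\partial_i\psi_i$ have triple poles at different points, so they are independent modulo $H_{\theta^0}$. Replacing $f$ by a suitable density proportional to $(1+tw)f$, $w\in W$, makes $J_f$ invertible. We obtain an estimating bundle, which is flat by Lemma~\ref{lem:suff}.

Since $\dim H'_\theta=2d>d+1$, type (R) is excluded. Type (M) is excluded because $\psi\psi^\top$ has no triple poles.
\end{proof}

\begin{example}[Roots of a Polynomial]
The familiar polynomial solutions of \eqref{eq:GT} give examples in every dimension. Let
\[
P(z)=z^{d+1}+c_1z^{d-1}+\dots+c_d
\]
have $d+1$ simple real roots, and let $u_i$ be its critical points. The critical values $\theta_i=P(u_i)$ are local coordinates, since their Jacobian is a Vandermonde matrix. Lagrange interpolation gives $\partial_jP(z)=P'(z)/((z-u_j)P''(u_j))$. So each root of $P(z)=y$, for small $y$, solves \eqref{eq:loewner} with $a_j=-1/P''(u_j)\ne0$. Then \eqref{eq:mixed} gives \eqref{eq:GT}.
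\end{example}

\section{The Flatness Trichotomy}\label{sec:main}

\subsection{Integration of the Ratio and Mixture Alternatives}

\begin{lemma}[Ratio Form]\label{lem:R}
If $d\ge2$ and $\B=\B_r$, then $H'_\theta$ is constant and the bundle has type \textup{(R)}.
\end{lemma}

\begin{proof}
Along a local section, $\partial_k\psi_i\equiv J_{ik}a$ with $a=\operatorname{tr}(\dot\psi J^{-1})/d$ smooth. Equality of mixed derivatives gives $J_{ik}\partial_la-J_{il}\partial_ka\in H'_\theta$. Multiplying by $J^{-1}$ gives $\delta_{jk}\partial_la-\delta_{jl}\partial_ka\in H'_\theta$. Taking $j=k\ne l$ shows $\partial_la\in H'_\theta$. So $H'_\theta$ is constant.

Put $T_0=a_{\theta^0}$ and $T_i=\psi_{i,\theta^0}$. Near $\theta^0$, the hyperplane $H_\theta\subset H'$ has a basis $T_i-\eta_i(\theta)T_0$. In this frame $J_f=-(\E_fT_0)\dot\eta$ is invertible, so $\eta$ is a coordinate system.
\end{proof}

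If the bundle is flat, the Frobenius theorem on Banach manifolds \cite[Ch.~VI]{Lang} gives a horizontal local section $\theta\mapsto q_\theta$ through each density.

\begin{lemma}[Mixture Form]\label{lem:M}
Let $q$ be a horizontal section over an open subset of $\B_m$. Then the space $q_\theta H_\theta=\spn\{\partial_kq_\theta\}\subset L^1(\mu)$ is locally constant, and the bundle has type \textup{(M)} there.
\end{lemma}

\begin{proof}
Use the frame $s_k=\partial_k\log q_\theta$. Differentiating $\E_{q_\theta}s=0$ gives $J_{q_\theta}=-K_{q_\theta}$. So $C=-I$ and $\partial_is_k+s_is_k\equiv0$. This says that $\partial_i\partial_kq\in\spn\{\partial_jq\}$, and the span is locally constant.

Hence $q_\theta=q_{\theta^0}(1+\eta(\theta)\cdot T)$ with $T=s_{\theta^0}$ and $\dot\eta(\theta^0)=I$. In the coordinates $\eta$, the scores are $T_i/(1+\eta\cdot T)$.
\end{proof}

\subsection{The Classification}

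\begin{theorem}[The Flatness Trichotomy]\label{thm:main}
Consider an estimating bundle with $d\ge2$.
\begin{enumerate}
\item If it is diffuse, it is flat if and only if it has type \textup{(R)}, \textup{(M)} or \textup{(L)}. Type \textup{(L)} is impossible if $\psi_\theta(X)$ has connected support for even one $\theta$.
\item If no $H_\theta$ splits, then, diffuse or not, it is flat if and only if it has type \textup{(R)} or \textup{(M)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}, and the statement on supports follows from Theorem~\ref{thm:cauchy}. Assume flatness. Then $\B=\B_r\cup\B_m\cup\B_s$ by Theorem~\ref{thm:point}. It remains to show that one alternative holds on all of $\B$.

\textbf{Stage 1: $\B_r$ and $\B_m$ are disjoint.}
At a common point, $\psi\psi^\top\equiv aK_f$. An orthonormal basis then splits $H_\theta$, which is excluded in (2). In (1), Theorem~\ref{thm:cauchy} gives $d$ squares that are independent modulo $H_\theta$, contradicting $\psi\psi^\top\equiv aK_f$.

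In (2), Lemma~\ref{lem:closed} and connectedness now give $\B=\B_r$ or $\B=\B_m$. Lemmas~\ref{lem:R} and~\ref{lem:M} finish that case. From here on the bundle is diffuse.

\textbf{Stage 2: $\B_r$ is empty or all of $\B$.}
The set $O=\B\setminus(\B_r\cup\B_m)$ is open and lies in $\B_s$. Let $\theta^*\in\overline O\subset\B_s$. Take the frame $\phi$ of Lemma~\ref{lem:smooth} near $\theta^*$. Let $k_i$ be the $i$th diagonal entry of $\dot\phi\,(\E_{f_\theta}\dot\phi)^{-1}$. By \eqref{eq:spans},
\[
k_i\in H_\theta+\spn(\phi_i^2,\phi_i^3)
\]
on $O$. The limit principle gives the same at $\theta^*$. Since $k_i$ has mean $1$, it is not in $H_{\theta^*}$. It therefore has a multiple pole at $u_i$ and no other multiple pole. So $\dim H'_{\theta^*}\ge2d$, and $\theta^*\notin\B_r$.

Thus $\B$ is the disjoint union of the closed sets $\B_r$ and $\B_m\cup\overline O$. If $\B=\B_r$, Lemma~\ref{lem:R} applies. Otherwise $\B_r$ is empty, which we now assume.

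\textbf{Stage 3: $\B_s$ is empty or all of $\B$.}
The open set $G=\B\setminus\B_s$ lies in $\B_m$. Suppose that it is neither empty nor all of $\B$. Then there is a segment $\theta(t)$, $0\le t\le1$, that lies in $G$ for $t<1$ and ends in $\B_s$. Shorten it so that one horizontal section $q$ is defined around it. Write $q_t,H_t$ for the objects at $\theta(t)$.

By Lemma~\ref{lem:M} and continuity, $q_tH_t$ is constant on $[0,1]$. It contains $dq_t/dt$, so $q_0=q_1(1+v)$ with $v\in H_1$. Therefore $H_0=H_1/(1+v)$. By Theorem~\ref{thm:cauchy}, $H_1=\{F/Q:\deg F<d\}$. Writing $v=F_0/Q$, we get
\[
H_0=\{F/(Q+F_0):\deg F<d\}.
\]
The same theorem shows that $H_0$ splits, contradicting $\theta(0)\in G$.

So either $\B=G\subset\B_m$ and the type is (M), or $\B=\B_s$ and the type is (L) by Theorem~\ref{thm:L}.
\end{proof}

\section{Consequences for Likelihood, Regression and the Horizontal Lift}\label{sec:app}

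\subsection{Maximum Likelihood Projections}

Let $\theta\mapsto p_\theta\in\M$ be a smooth model with invertible Fisher information. A \emph{likelihood bundle} is an estimating bundle with $\psi=\nabla_\theta\log p_\theta$ and $\pi(p_\theta)=\theta$. It exists near each point of the model, as the local Kullback--Leibler projection. The model itself is always a horizontal leaf. Flatness asks for leaves through the misspecified densities as well.

\begin{theorem}[Flat Likelihoods]\label{thm:lik}
Let $d\ge2$, and suppose that no score space splits. This holds, for example, if $\X$ is a connected analytic manifold with a smooth positive measure and the scores are analytic in $x$. The likelihood bundle is flat if and only if one of the following holds.
\begin{enumerate}
\item The densities $p_\theta$ lie in a $d$-dimensional affine space.
\item The log-densities lie in a $(d+1)$-dimensional affine space. That is, $p_\theta=p_{\theta^0}e^{\eta(\theta)\cdot T}$ for an $\R^{d+1}$-valued statistic $T$, and $\eta(\theta)$ lies in the zero set of $\kappa(\eta)=\log\E_{p_{\theta^0}}e^{\eta\cdot T}$.
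\end{enumerate}
\end{theorem}

\begin{proof}
Analytic scores on a connected manifold are diffuse and have connected support. By Theorem~\ref{thm:cauchy} they do not split.

If the bundle is flat, Stage 1 of the preceding proof gives $\B=\B_m$ or $\B=\B_r$. In the first case, Lemma~\ref{lem:M} with $q=p$ gives (1). In the second, all scores lie in the fixed space $H'$, which gives (2). Conversely, (1) gives $\dot\psi\equiv-\psi\psi^\top$ and (2) gives $\dot\psi\equiv aJ_f$. In both cases $N_f\equiv N_f^\top$.
\end{proof}

\begin{example}
Case (2) contains all $d$-parameter exponential families, by taking one component of $T$ constant. It also contains curved families, such as von Mises--Fisher laws of fixed concentration and centered Gaussians of fixed determinant. In machine learning, log-linear models with $\kappa=0$ are called self-normalized \cite{ARJK}. The Cauchy location--scale model is not flat. Its densities, and also its log-densities, span an infinite-dimensional space, because distinct members have distinct complex singularities.
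\end{example}

\subsection{Least-Squares Training of Networks}

Let $h_\theta(x)$ be a scalar predictor and put $\psi=(y-h_\theta(x))\nabla_\theta h_\theta(x)$. Let $\mu$ be the product of an input law and Lebesgue measure in $y$. On the Gaussian regression densities of \cite[Section 8]{SMG}, the resulting projection returns the regression function. On nearby densities it returns the local least-squares fit.

\begin{theorem}[Least Squares Is Nowhere Flat]
Suppose that this $\psi$ defines an estimating bundle with $d\ge2$, and that no nontrivial linear combination of the $\partial_ih_\theta$ vanishes on a set of positive measure. Then the curvature is nonzero on a dense open subset of every fiber.
\end{theorem}

\begin{proof}
Put $r=y-h_\theta$ and $g=\nabla_\theta h_\theta$. Then
\[
\psi=rg,\qquad \psi\psi^\top=r^2gg^\top,\qquad \dot\psi=-gg^\top+r\nabla_\theta^2h_\theta .
\]
Identities between polynomials in $r$, with coefficients depending on $x$, hold coefficientwise. A product of two nonzero elements of $H_\theta$ has a nonzero $r^2$ term. This excludes $\B_s$ and $\B_m$. The functions $g_1^2$ and $g_1g_2$ are independent, which excludes $\B_r$. By Theorem~\ref{thm:point}, the closed set on which the curvature vanishes has empty interior in each fiber.
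\end{proof}

The hypothesis on $h_\theta$ holds for linear regression with an input density. It also holds for a network with analytic activations and an input density on a connected open set, in any local parameterization with independent features $\partial_ih_\theta$. For these bundles, the integrability hypothesis of \cite{SMG} fails on every open set.

\subsection{When the Horizontal Lift Is an Isometry}

The paper \cite{SMG} also treats the horizontal lift as an isometry from a metric on $\B$. This is even more restrictive than flatness.

\begin{theorem}[Isometric Lifts Come from Histograms]
Let $d\ge1$. An estimating bundle has isometric horizontal lifts for some metric on $\B$ if and only if there is a fixed partition $C_0,\dots,C_d$ of $\X$ such that, in suitable local coordinates on $\B$,
\[
\pi(f)=(P_f(C_1),\dots,P_f(C_d)).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:test}, the lift at $f$ induces the metric $J_f^\top K_f^{-1}J_f$. For cell probabilities this is the multinomial Fisher metric, which is constant along fibers.

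Conversely, suppose that it is constant along fibers. Normalize $J_f=K_f=I$, and take $w\in W$ with $\E_fw=0$. With the notation of Theorem~\ref{thm:point}, for small $t$,
\[
I+tB_w=(I+tA_w)(I+tA_w)^\top .
\]
The $t^2$ term gives $A_w=0$, and then $B_w=0$. By Lemma~\ref{lem:test}, the entries of $\dot\psi$ and $\psi\psi^\top$ lie in $\widehat H_\theta$. So $\widehat H_\theta$ is constant in $\theta$ and is a unital algebra of dimension $d+1$.

Each of its elements satisfies a polynomial equation, and hence takes finitely many values. The algebra is therefore spanned by the indicators of a partition $C_0,\dots,C_d$. The space $H_\theta$ has a smooth frame $1_{C_i}-p_i(\theta)$, $1\le i\le d$, so $P_f(C_i)=p_i(\pi(f))$. In this frame $J_f=-\dot p$ is invertible, so $p$ is a local coordinate system.
\end{proof}

\section{Conclusion and Future Research Directions}

For diffuse estimating equations with at least two parameters, horizontal leaves pass through every density in exactly three situations: ratios, mixtures and Loewner evolutions. Two problems remain open.

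\subsection{Frontier 1: Split Spaces with Atoms}
Theorem~\ref{thm:main} does not cover bundles that are not diffuse and have a split score space. Further flat examples exist there. Take two scalar estimating equations, each with its own parameter, supported on disjoint parts of $\X$. Then $\dot\psi$ and $\psi\psi^\top$ are diagonal, so the bundle is flat. It is natural to ask how far such constructions account for the remaining cases.

\subsection{Frontier 2: Infinite-Dimensional Bases}
The conditional-mean projection on all of $\M$ is defined by infinitely many equations and lies outside our setting. Extending the trichotomy to conditional estimating equations would require an operator version of \eqref{eq:comm}.

\end{document}
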